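\documentclass[11pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\epi}{\mathsf{epi}}
\newcommand{\below}[1]{\preccurlyeq_{#1}}
\begin{document}

\title{An Exact Constructive Form of Ekeland's Variational Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We prove constructively that, on a complete metric space, the approximate form of Ekeland's principle is equivalent to the exact form for all but countably many values of the constant. The latter therefore holds for every function that is bounded below and either has a closed, located epigraph or is continuous on a locally compact space. We also identify the omniscience principles needed to remove the exceptional values.
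\end{abstract}

\section{Introduction}

This paper\footnote{MSC Classifications: 03F60, 26E40, 58E30\par\ \ \ Keywords: constructive, Ekeland, located epigraph, omniscience principle} belongs to Bishop's constructive mathematics (\textbf{BISH} \cite{BB,BV}): its logic is intuitionistic, and countable and dependent choice are allowed. Its subject is the following classical theorem \cite{Ekeland}, the \textsc{Ekeland Variational Principle (EVP)}.

\begin{quote}
If $f:X\rightarrow\mathbb{R}\cup\{+\infty\}$ is lower semicontinuous and bounded below on the complete metric space $(X,\rho)$, and $f(x_0)$ is finite, then to each $c>0$ there corresponds a point $v$ with
\begin{align}
f(v)+c\rho(v,x_0)&\leqslant f(x_0),\label{E1}\\
f(v)&<f(x)+c\rho(x,v)\quad\text{whenever }x\neq v.\label{E2}
\end{align}
\end{quote}

\noindent
The closest earlier work, and the only version of EVP in \textbf{BISH} that we know of, is due to Bridges \cite[Thm.~7]{Bridges}. Assuming that $X$ is locally compact, that $f$ is real-valued and continuous, and that $\inf f$ exists, he constructs for each $\varepsilon>0$ a point $v$ satisfying (\ref{E1}) and
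\begin{equation}
f(v)<f(x)+c\rho(x,v)+\varepsilon\quad\text{whenever }x\neq v.\label{E3}
\end{equation}
One might expect the error $\varepsilon$ to be unavoidable. Statement (\ref{E2}) says that a certain infimum is attained, and in \textbf{BISH} we cannot prove that every uniformly continuous function on $[0,1]$ attains its infimum. Moreover, in classical reverse mathematics, Fern\'andez-Duque, Shafer and Yokoyama \cite{FSY} have shown that compact forms of EVP are equivalent to weak K\"onig's lemma.\footnote{Their continuous functions need not have a modulus of uniform continuity on compact sets, so this does not conflict with our results. In another direction, Dom\'{\i}nguez Corella and Villegas-Acu\~na \cite{DV} describe Ekeland points of geodesically convex functions explicitly; they use classical logic and assume that proximal points exist.}

Nevertheless, the error can be removed, and the hypotheses weakened at the same time. Our main result (Theorem \ref{main}) concerns an arbitrary complete space, and applies to any function that is bounded below and has a closed epigraph. For such a function it shows the equivalence of the following statements.

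\begin{itemize}
\item For all $x_0$, $c$ and $\varepsilon$, there exists $v$ satisfying (\ref{E1}) and (\ref{E3}).
\item For each $x_0$ and all but countably many $c>0$, there exists $v$ satisfying the classical conclusions (\ref{E1}) and (\ref{E2}). Moreover, $v$ is a strong minimiser of $f+c\rho(\cdot,v)$.
\item For all $x_0$, $c$ and $\varepsilon$, there exists $v$ satisfying (\ref{E1}) and (\ref{E3}) with the error reduced to $\varepsilon\min\{1,\rho(x,v)\}$.
\end{itemize}

\noindent
These statements hold under Bridges's hypotheses, even if $f$ is merely bounded below. They also hold, with no compactness or continuity assumption, whenever the epigraph is located (Corollary \ref{functions}). The usual consequence of EVP about approximate minima then follows with neither an error term nor exceptional parameters (Corollary \ref{approxmin}).

In Section 3 we show that these results are sharp. The exact principle for \emph{all} $c$ is equivalent to the limited principle of omniscience in the locally compact setting, and to the law of excluded middle in the general one. Nor can `countably many' be replaced by `finitely many'.

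Several classical ideas enter the proofs. The order that we place on $X\times\mathbb{R}$ goes back to Bishop and Phelps \cite{BP}; see \cite[\S 3]{Phelps}. The use of a summable sequence of perturbations to make approximate minimisers converge is due to Borwein and Preiss \cite{BorP}, and strong minimisers were brought into EVP by Georgiev \cite{Georgiev}.

We recall the constructive notions that we need; details are in \cite{BB,BV}. In a metric space, $x\neq y$ means that $\rho(x,y)>0$. An inhabited subset $S$ of such a space is

\begin{itemize}
\item[$\blacktriangleright$] \textsc{located} if the distance $\rho(x,S)$ exists for every point $x$ of the space;
\item[$\blacktriangleright$] \textsc{compact} if it is complete and totally bounded;
\item[$\blacktriangleright$] \textsc{locally compact} if each of its bounded subsets lies in a compact subset of $S$.
\end{itemize}

\noindent
Locally compact spaces are complete. A real-valued function on one is \textsc{continuous} if it is uniformly continuous on bounded sets, and it then has an infimum on each compact set. A property holds for \textsc{all but countably many} $c>0$ if there is a real sequence $(s_n)$ such that it holds whenever $c>0$ and $c\neq s_n$ for all $n$. By Cantor's theorem \cite[Ch.~2, (2.19)]{BB}, every interval $[a,b]$ with $0<a<b$ contains such a number $c$.

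If $\alpha<\beta$, then each real $t$ satisfies $t>\alpha$ or $t<\beta$; and we can prove $t\geqslant\alpha$ by refuting $t<\alpha$. We also use the \textsc{greatest-lower-bound principle} \cite[Thm.~2.1.18]{BV}: an inhabited set $S\subset\mathbb{R}$ that is bounded below has an infimum provided that, whenever $\alpha<\beta$, either $\alpha$ is a lower bound of $S$ or some element of $S$ is less than $\beta$.

\section{Descent and the Exact EVP}

Throughout this section $X$ is a complete metric space, $X\times\mathbb{R}$ carries the maximum metric, and $E$ is an inhabited closed subset of $X\times\mathbb{R}$. We suppose given a real number $m$ such that $t\geqslant m$ for all $(x,t)\in E$. The principal example is the \textsc{epigraph}
\[
\epi(f)\equiv\{(x,t)\in D\times\mathbb{R}:f(x)\leqslant t\}
\]
of a function $f:D\rightarrow\mathbb{R}$, where $D\subset X$. Classically, this set is closed in $X\times\mathbb{R}$ just when $f$, extended by $+\infty$ off $D$, is lower semicontinuous.\footnote{Working with sets lets us cover objects such as step functions, whose closed epigraphs can be constructed although their values cannot be computed at every point.} It is certainly closed if $D=X$ and $f$ is continuous.

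For $p=(x,t)$ and $q=(y,s)$ in $E$, write $h(p)\equiv t$ and $d(p,q)\equiv\rho(x,y)$. For $c>0$ define
\[
q\below{c}p\ \Leftrightarrow\ h(q)+c\,d(q,p)\leqslant h(p).
\]
This relation is reflexive and transitive, and it implies $q\below{a}p$ when $0<a\leqslant c$. We call a point $w$ of $E$

\begin{itemize}
\item[$\blacktriangleright$] $(c,\varepsilon)$-\textsc{minimal} if $h(w)\leqslant h(q)+c\,d(q,w)+\varepsilon$ for all $q\in E$;
\item[$\blacktriangleright$] $c$-\textsc{minimal} if it is $(c,0)$-minimal;
\item[$\blacktriangleright$] \textsc{strongly} $c$-\textsc{minimal} if it is $c$-minimal and for each $r>0$ there exists $\delta>0$ such that $h(w)+\delta\leqslant h(q)+c\,d(q,w)$ whenever $q\in E$ and $d(q,w)\geqslant r$.
\end{itemize}

\noindent
If $0<b<c$, then every $b$-minimal point is strongly $c$-minimal, with $\delta=(c-b)r$.

We say that $E$ has the \textsc{approximate Ekeland property (AEP)} if for all $p\in E$, $c>0$ and $\varepsilon>0$ there exists a $(c,\varepsilon)$-minimal point $w\below{c}p$. For $E=\epi(f)$ this is exactly the conclusion of Bridges's theorem, asserted for all $x_0$, $c$ and $\varepsilon$. Indeed, if $(v,t)\below{c}(x_0,f(x_0))$ is $(c,\varepsilon/2)$-minimal, then $v$ satisfies (\ref{E1}) and (\ref{E3}). Conversely, if $v$ satisfies these, then $(v,f(v))\below{c}(x_0,t_0)$ for all $t_0\geqslant f(x_0)$. Also $(v,f(v))$ is $(c,\varepsilon)$-minimal, since $f(v)>f(x)+c\rho(x,v)+\varepsilon$ would exclude $x\neq v$ and so force $x=v$, which is absurd.

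We begin with some sufficient conditions for AEP.

\begin{proposition}\label{sufficient}
$E$ has AEP if
\[
\mu(z,c)\equiv\inf\{t+c\rho(x,z):(x,t)\in E\}
\]
exists for all $z\in X$ and $c>0$. These infima exist in each of the following cases.
\begin{enumerate}
\item[\emph{(a)}] $X$ is locally compact and $E=\epi(f)$, where $f:X\rightarrow\mathbb{R}$ is continuous.
\item[\emph{(b)}] $E$ is located, and $(x,s)\in E$ whenever $(x,t)\in E$ and $s\geqslant t$.
\item[\emph{(c)}] $X$ is a real Hilbert space, $y\in X$, and $E$ is the epigraph of the restriction of $\langle\cdot,y\rangle$ to a bounded, closed, located set $D$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $p=(z,t_0)\in E$, $c>0$ and $\varepsilon>0$, and suppose that $\mu\equiv\mu(z,c)$ exists. Either $\mu>h(p)-\varepsilon$ or $\mu<h(p)$. In the first case $p$ is itself $(c,\varepsilon)$-minimal. In the second, choose $w\in E$ with $h(w)+c\,d(w,p)<\min\{h(p),\mu+\varepsilon\}$. Then $w\below{c}p$, and for each $q\in E$,
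\[
h(w)\leqslant h(q)+c\,d(q,p)+\varepsilon-c\,d(w,p)\leqslant h(q)+c\,d(q,w)+\varepsilon.
\]
This proves the first assertion. For the second, fix $z\in X$ and $c>0$.

(a) Let $g\equiv f+c\rho(\cdot,z)$, and let $K$ be a compact set containing every $x$ with $c\rho(x,z)\leqslant f(z)-m$. Then $\mu\equiv\inf g(K)$ exists and $\mu\leqslant f(z)$. If $g(x)<\mu$, then $x\in K$, which is absurd. Hence $\mu$ is the infimum of $g$ on $X$, and so equals $\mu(z,c)$.

(b) Given $\alpha<\beta$, choose $\delta>0$ with $(3c+1)\delta<\beta-\alpha$, and a positive integer $N$ with $cN\delta>\alpha-m$. For $0\leqslant k\leqslant N$ put
\[
r_k\equiv(k+1)\delta,\qquad y_k\equiv\alpha-c(k-1)\delta,\qquad\zeta_k\equiv(z,y_k-r_k).
\]
Either $\rho(\zeta_k,E)<r_k+\delta$ for some $k$, or $\rho(\zeta_k,E)>r_k$ for all $k$. In the first case there exists $(x,t)\in E$ with $\rho(x,z)<(k+2)\delta$ and $t<y_k+\delta$, so
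\[
t+c\rho(x,z)<\alpha+(3c+1)\delta<\beta.
\]
In the second case, suppose that $(x,t)\in E$ and $t+c\rho(x,z)<\alpha$. Then $\rho(x,z)<N\delta$, so $|\rho(x,z)-k\delta|<\delta$ for some $k\in\{0,\ldots,N\}$. Hence $\rho(x,z)<r_k$ and $t<y_k$. The point $(x,\max\{t,y_k-r_k\})$ of $E$ is then at distance at most $r_k$ from $\zeta_k$, a contradiction. So in this case $t+c\rho(x,z)\geqslant\alpha$ throughout $E$. The greatest-lower-bound principle now applies.

(c) Let $g(x)\equiv\langle x,y\rangle+c\|x-z\|$. Given $\alpha<\beta$, choose $\delta>0$ with $3c\delta<\beta-\alpha$, and a positive integer $N$ with $\|x-z\|<N\delta$ on $D$. For $1\leqslant k\leqslant N$ put
\[
g_k(x)\equiv\langle x,y\rangle+\frac{c}{2}\left(k\delta+\frac{\|x-z\|^2}{k\delta}\right)=g(x)+\frac{c\,(k\delta-\|x-z\|)^2}{2k\delta}.
\]
Completing the square gives $g_k$ the form $A\|x-z'\|^2+B$ with $A>0$. Since $D$ is located, $\nu\equiv\min_k\inf g_k(D)$ exists. As $g\leqslant g_k$ for each $k$, the function $g$ takes a value less than $\nu+c\delta$ on $D$. On the other hand, for each $x\in D$ there exists $k$ with $\bigl|k\delta-\|x-z\|\bigr|<2\delta$, so $g(x)\geqslant g_k(x)-2c\delta\geqslant\nu-2c\delta$. Since either $\nu-2c\delta>\alpha$ or $\nu+c\delta<\beta$, the greatest-lower-bound principle again applies.
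\end{proof}

The next result is elementary. Its first part, on which the rest of the section depends, says that once the constant is increased, very little further descent is possible from an approximately minimal point.

\begin{proposition}\label{basic}
\begin{enumerate}
\item[\emph{(i)}] If $0<a<b$, $p$ is $(a,\varepsilon)$-minimal, and $q\below{b}p$, then
\[
h(p)-h(q)\leqslant\frac{b\varepsilon}{b-a}.
\]
\item[\emph{(ii)}] Let $(p_n)$ be a sequence in $E$ such that $p_{n+1}\below{c}p_n$ for each $n$ and $(h(p_n))$ is a Cauchy sequence. Then $(p_n)$ converges to a point $w\in E$, and $w\below{c}p_n$ for each $n$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) With $\Delta\equiv h(p)-h(q)$ we have $\Delta\leqslant a\,d(q,p)+\varepsilon\leqslant(a/b)\Delta+\varepsilon$.

(ii) If $k\geqslant n$, then $c\,d(p_k,p_n)\leqslant h(p_n)-h(p_k)$. Hence $(p_n)$ is a Cauchy sequence in the complete space $E$. Now let $k\rightarrow\infty$ in the same inequality.
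\end{proof}

We can now trade the additive error for an arbitrarily small increase in the constant.

\begin{proposition}\label{two}
Suppose that $E$ has AEP. If $p\in E$ and $0<a<b$, then there exists a $b$-minimal point $w\below{a}p$.
\end{proposition}

\begin{proof}
For $n\geqslant0$ put
\[
c_n\equiv b-2^{-n}(b-a),\qquad\varepsilon_n\equiv2^{-n}(c_{n+1}-c_n)/b.
\]
Starting from $p_0\equiv p$, use AEP and dependent choice to construct a sequence in which $p_{n+1}$ is $(c_n,\varepsilon_n)$-minimal and $p_{n+1}\below{c_n}p_n$. Since $(c_n)$ is increasing, $p_k\below{c_{n+1}}p_{n+1}$ for all $k\geqslant n+1$. For such $k$, Proposition \ref{basic}(i) gives
\[
0\leqslant h(p_{n+1})-h(p_k)\leqslant\frac{c_{n+1}\varepsilon_n}{c_{n+1}-c_n}\leqslant2^{-n}.
\]
Also $p_{n+1}\below{a}p_n$ for each $n$. By Proposition \ref{basic}(ii), $(p_n)$ converges to a point $w\below{a}p$. For each $q\in E$ we have
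\[
h(p_{n+1})\leqslant h(q)+b\,d(q,p_{n+1})+\varepsilon_n.
\]
Letting $n\rightarrow\infty$, we see that $w$ is $b$-minimal.
\end{proof}

It remains to make the two constants equal. Given $p\in E$ and $\eta>0$, we say that a number $c>0$ is

\begin{itemize}
\item[$\blacktriangleright$] \textsc{slack} at $p$ if there exists $q\in E$ with $h(q)+c\,d(q,p)<h(p)$;
\item[$\blacktriangleright$] $\eta$-\textsc{tight} at $p$ if $h(p)-h(q)\leqslant\eta$ for every $q\below{c}p$.
\end{itemize}

\noindent
Slackness passes to smaller positive numbers, and $\eta$-tightness to larger ones.

\begin{corollary}\label{slack}
If $E$ has AEP and $c$ is slack at $p$, then there exists a strongly $c$-minimal point $w\below{c}p$.
\end{corollary}

\begin{proof}
Choose $q\in E$ with $\sigma\equiv h(p)-h(q)-c\,d(q,p)>0$. Then choose $a,b$ with $0<a<b<c$ and $(c-a)(h(q)-m)/a<\sigma$. Proposition \ref{two} provides a point $w\below{a}q$ that is $b$-minimal, and hence strongly $c$-minimal. Since $d(w,q)\leqslant(h(q)-m)/a$,
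\begin{align*}
h(w)+c\,d(w,p)&\leqslant h(w)+a\,d(w,q)+(c-a)\,d(w,q)+c\,d(q,p)\\
&\leqslant h(q)+\sigma+c\,d(q,p)=h(p).
\end{align*}
Thus $w\below{c}p$.
\end{proof}

Classically, the numbers that are slack at $p$ fill an interval $(0,s)$, where $0\leqslant s\leqslant\infty$, and $p$ is itself strongly $c$-minimal when $c>s$. We cannot assume that $s$ exists, but the following substitute is enough.

\begin{proposition}\label{thresholds}
Suppose that $E$ has AEP, and let $p\in E$. There exist real numbers $0\leqslant s_1\leqslant s_2\leqslant\cdots$ such that for each $n$,
\begin{enumerate}
\item[\emph{(i)}] if $0<c<s_n$, then $c$ is slack at $p$, and
\item[\emph{(ii)}] if $s_n<c<n$, then $c$ is $2^{-n}$-tight at $p$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first prove:
\begin{quote}
$(*)$ If $0<l<u$ and $\eta>0$, then either $l$ is slack at $p$ or $u$ is $\eta$-tight at $p$.
\end{quote}
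Put $a\equiv(l+u)/2$ and $\varepsilon\equiv\eta(u-a)/(3u)$. Choose an $(a,\varepsilon)$-minimal point $w\below{a}p$, and let $\Delta\equiv h(p)-h(w)$, so that $a\,d(w,p)\leqslant\Delta$. Either $\Delta>0$ or $\Delta<\varepsilon$. In the first case,
\[
h(w)+l\,d(w,p)\leqslant h(p)-\Delta+(l/a)\Delta<h(p),
\]
so $l$ is slack. In the second case, for each $q\in E$,
\[
h(p)=h(w)+\Delta\leqslant h(q)+a\,d(q,w)+\varepsilon+\Delta\leqslant h(q)+a\,d(q,p)+\varepsilon+2\Delta.
\]
Thus $p$ is $(a,3\varepsilon)$-minimal, and $u$ is $\eta$-tight by Proposition \ref{basic}(i). This proves $(*)$.

Now fix $n\geqslant1$. Starting with $[l_0,u_0]\equiv[0,n]$, we construct nested intervals $[l_k,u_k]$ of length $(2/3)^kn$ such that
\begin{itemize}
\item either $l_k=0$ or $l_k$ is slack, and
\item either $u_k=n$ or $u_k$ is $2^{-n}$-tight.
\end{itemize}
Given $[l_k,u_k]$, apply $(*)$, with $\eta=2^{-n}$, to its points of trisection $l<u$. If we find that $l$ is slack, the next interval is $[l,u_k]$; if we find that $u$ is $2^{-n}$-tight, it is $[l_k,u]$. Let $t_n$ be the common limit of $(l_k)$ and $(u_k)$.

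If $0<c<t_n$, then $c<l_k$ for some $k$, so $l_k$ is slack and hence so is $c$. If $t_n<c<n$, then $u_k<c$ for some $k$, so $u_k$ is $2^{-n}$-tight and hence so is $c$. Countable choice provides the whole sequence $(t_n)$, and the numbers $s_n\equiv\max\{t_1,\ldots,t_n\}$ have the stated properties.
\end{proof}

We are now ready for the main result.

\begin{theorem}\label{main}
Let $X$ be a complete metric space, and $E$ an inhabited closed subset of $X\times\mathbb{R}$ on which $h$ is bounded below. The following conditions are equivalent.
\begin{enumerate}
\item[\emph{(i)}] $E$ has AEP.
\item[\emph{(ii)}] If $p\in E$ and $0<a<b$, then there exists a $b$-minimal point $w\below{a}p$.
\item[\emph{(iii)}] If $p\in E$, then for all but countably many $c>0$ there exists a strongly $c$-minimal point $w\below{c}p$.
\item[\emph{(iv)}] If $p\in E$, $c>0$ and $\varepsilon>0$, then there exists $w\below{c}p$ such that
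\[
h(w)\leqslant h(q)+c\,d(q,w)+\varepsilon\min\{1,d(q,w)\}\quad\text{for all }q\in E.
\]
\end{enumerate}
In particular, all four hold in each of the cases in Proposition \ref{sufficient}.
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (iii). Let $(s_n)$ be given by Proposition \ref{thresholds}, and let $c>0$ satisfy $c\neq s_n$ for all $n$. Fix an integer $N>c$. For $n\geqslant N$ set $\lambda_n=0$ if $s_n<c$, and $\lambda_n=1$ if $c<s_n$. This defines an increasing binary sequence. If $\lambda_n=0$, then $c$ is $2^{-n}$-tight at $p$; if $\lambda_n=1$, then $c$ is slack at $p$.

Construct $(p_n)_{n\geqslant N}$ as follows. If $\lambda_n=0$, put $p_n\equiv p$. If $n$ is the first index with $\lambda_n=1$, use Corollary \ref{slack} to choose a strongly $c$-minimal point $p_n\below{c}p$, and put $p_k\equiv p_n$ for all $k>n$. Then $p_{n+1}\below{c}p_n\below{c}p$ for each $n$, and
\[
0\leqslant h(p_n)-h(p_k)\leqslant2^{-n}\qquad(k\geqslant n\geqslant N).
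\]
Indeed, the difference is $0$ if $\lambda_n=1$; and if $\lambda_n=0$, then $p_n=p$ and tightness applies. By Proposition \ref{basic}(ii), $(p_n)$ converges to a point $w\below{c}p$. Note that if $\lambda_n=1$ for some $n$, then $w=p_n$ is strongly $c$-minimal. Note also that for each $q\in E$,
\begin{equation}
h(q)+c\,d(q,w)-h(w)\geqslant h(q)+c\,d(q,p)-h(p),\label{compare}
\end{equation}
because $d(q,w)\geqslant d(q,p)-d(w,p)$ and $w\below{c}p$.

To prove that $w$ is $c$-minimal, suppose that the left side of (\ref{compare}) is negative for some $q$. Then no $\lambda_n$ equals $1$, so $c$ is $2^{-n}$-tight at $p$ for all $n\geqslant N$. But (\ref{compare}) shows that $q\below{c}p$ and $h(q)<h(p)$, a contradiction.

Now let $r>0$, and choose $n\geqslant N$ with $2^{-n}<cr/4$. If $\lambda_n=1$, we already know that $w$ is strongly $c$-minimal. If $\lambda_n=0$, choose $u$ with $\max\{s_n,c/2\}<u<c$. Then both $u$ and $c$ are $2^{-n}$-tight at $p$. In particular,
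\[
c\,d(w,p)\leqslant h(p)-h(w)\leqslant2^{-n},
\]
so $d(w,p)<r/4$. Consider any $q\in E$ with $d(q,w)\geqslant r$. We have $d(q,p)>r/2$, and hence $u\,d(q,p)>cr/4>2^{-n}$. The tightness of $u$ therefore rules out $q\below{u}p$, so $h(q)+u\,d(q,p)\geqslant h(p)$. By (\ref{compare}),
\[
h(q)+c\,d(q,w)-h(w)\geqslant(c-u)\,d(q,p)\geqslant(c-u)r/2.
\]
Thus we may take $\delta=(c-u)r/2$, and $w$ is strongly $c$-minimal.

(iii) $\Rightarrow$ (ii). By Cantor's theorem, there exist $c\in[a,b]$ and a $c$-minimal point $w\below{c}p$. Then $w$ is $b$-minimal and $w\below{a}p$.

(ii) $\Rightarrow$ (iv). Put $R\equiv1+(h(p)-m)/c$, and choose a $(c+\varepsilon/R)$-minimal point $w\below{c}p$. For each $q\in E$,
\[
e\equiv h(w)-h(q)-c\,d(q,w)\leqslant\varepsilon\,d(q,w)/R\leqslant\varepsilon\,d(q,w).
\]
If $e>\varepsilon$, then $d(q,w)>R$ and so $e<h(p)-m-cR<0$, which is absurd. Hence also $e\leqslant\varepsilon$.

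Finally, (iv) trivially implies (i).
\end{proof}

Call a function $f:D\rightarrow\mathbb{R}$ on an inhabited subset of a complete space $X$ \textsc{admissible} if it is bounded below and $\epi(f)$ is closed in $X\times\mathbb{R}$ and has AEP.

\begin{corollary}\label{functions}
A function that is bounded below is admissible if it is continuous on a locally compact space, or if its epigraph is closed and located in $X\times\mathbb{R}$ with $X$ complete. If $f:D\rightarrow\mathbb{R}$ is admissible and $x_0\in D$, then the following hold.
\begin{enumerate}
\item[\emph{(i)}] For all but countably many $c>0$ there exists $v\in D$ satisfying \emph{(\ref{E1})} and \emph{(\ref{E2})}. Moreover, for each $r>0$ there exists $\delta>0$ such that $f(v)+\delta\leqslant f(x)+c\rho(x,v)$ whenever $x\in D$ and $\rho(x,v)\geqslant r$.
\item[\emph{(ii)}] For all $c>0$ and $\varepsilon>0$ there exists $v\in D$ satisfying \emph{(\ref{E1})} and
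\[
f(v)<f(x)+c\rho(x,v)+\varepsilon\min\{1,\rho(x,v)\}\quad\text{whenever }x\in D,\ x\neq v.
\]
\item[\emph{(iii)}] If $0<a<b$, then there exists $v\in D$ such that $f(v)+a\rho(v,x_0)\leqslant f(x_0)$, and $f(v)\leqslant f(x)+b\rho(x,v)$ for all $x\in D$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first assertion follows from Proposition \ref{sufficient}. For the rest, apply Theorem \ref{main} with $p=(x_0,f(x_0))$ and $q=(x,f(x))$, using $\varepsilon/2$ in place of $\varepsilon$. Each resulting point $w=(v,t)$ has $f(v)\leqslant t$, so the inequalities remain true when $t$ is replaced by $f(v)$. To obtain (\ref{E2}), take $r=\rho(x,v)$.
\end{proof}

Part (ii) contains Bridges's theorem. With $\lambda=\sqrt{\varepsilon}$, the next result removes the additive error from his corollary on approximate minima \cite[Cor.~8]{Bridges}.

\begin{corollary}\label{approxmin}
Let $f:D\rightarrow\mathbb{R}$ be admissible, with lower bound $m$, and let $f(x_0)<m+\varepsilon$. For every $\lambda>0$ there exists $v\in D$ such that $f(v)\leqslant f(x_0)$, $\rho(v,x_0)<\lambda$, and
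\[
f(v)<f(x)+\frac{\varepsilon}{\lambda}\rho(x,v)\quad\text{whenever }x\in D,\ x\neq v.
\]
\end{corollary}

\begin{proof}
Apply Corollary \ref{functions}(iii) with $(f(x_0)-m)/\lambda<a<b<\varepsilon/\lambda$, and note that $a\rho(v,x_0)\leqslant f(x_0)-m<a\lambda$.
\end{proof}

Exactness also gives constructive forms of the theorems of Takahashi \cite{Takahashi} and Caristi \cite{Caristi}. The first is a criterion for the attainment of an infimum that uses neither uniqueness nor a fan theorem. The second requires no continuity of the mapping.

\begin{corollary}\label{caristi}
Let $f:D\rightarrow\mathbb{R}$ be admissible, and let $c>0$.
\begin{enumerate}
\item[\emph{(i)}] Suppose that $\inf f$ exists, and that for each $x$ with $f(x)>\inf f$ there exists $y\neq x$ in $D$ with $f(y)+c\rho(y,x)\leqslant f(x)$. Then $f$ attains its infimum.
\item[\emph{(ii)}] If $T:D\rightarrow D$ satisfies $f(Tx)+c\rho(Tx,x)\leqslant f(x)$ for all $x$, then $T$ has a fixed point.
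\end{enumerate}
\end{corollary}

\begin{proof}
Take $v$ from Corollary \ref{functions}(iii), with $b<c$. If $f(y)+c\rho(y,v)\leqslant f(v)$, then $(c-b)\rho(y,v)\leqslant0$, so $y=v$. In (i) this rules out $f(v)>\inf f$, and in (ii) it gives $Tv=v$.
\end{proof}

\section{Omniscience and the Exceptional Constants}

We say that the \textsc{strict EVP} holds for $(f,x_0,c)$ if some $v$ satisfies (\ref{E1}) and (\ref{E2}). The \textsc{nonstrict EVP} holds if some $v$ satisfies (\ref{E1}) and
\begin{equation}
f(v)\leqslant f(x)+c\rho(x,v)\quad\text{for all }x.\label{E5}
\end{equation}
We measure these statements against three nonconstructive principles (see \cite[Ch.~1]{BR}).
\begin{itemize}
\item[$\blacktriangleright$] \textsf{LLPO}: in a binary sequence with at most one term $1$, either all the even terms or all the odd terms vanish. Equivalently, each real $\theta$ satisfies $\theta\geqslant0$ or $\theta\leqslant0$.
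\item[$\blacktriangleright$] \textsf{LPO}: a binary sequence either vanishes identically or has a term $1$. Equivalently, each real $\theta$ satisfies $\theta\geqslant0$ or $\theta<0$.
\item[$\blacktriangleright$] \textsf{LEM}: $P\vee\neg P$ for every statement $P$.\footnote{In a predicative set theory, $P$ ranges over the statements that may be used to define subsets.}
\end{itemize}
We use Ishihara's theorem \cite{Ishihara} that, under \textsf{LLPO}, every uniformly continuous real-valued function on a compact metric space attains its infimum.

Our basic example is this. For $\theta\in\mathbb{R}$, $c>0$ and $0<r\leqslant1$, take $X=[0,1]$, $x_0=0$, and
\begin{equation}
f(x)\equiv-(c+\theta)\min\{x,r\}.\label{example}
\end{equation}
Let $v$ satisfy (\ref{E1}). Either $v>0$ or $v<r$. In the first case, $c\min\{v,r\}\leqslant cv\leqslant(c+\theta)\min\{v,r\}$, so $\theta\geqslant0$. In the second case,
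\begin{equation}
f(v)-f(x)-c\rho(x,v)=\theta\rho(x,v)\qquad(v<x\leqslant r).\label{slope}
\end{equation}
Hence the nonstrict EVP for $(f,0,c)$ implies that $\theta\geqslant0$ or $\theta\leqslant0$, and the strict EVP implies that $\theta\geqslant0$ or $\theta<0$.

\begin{theorem}\label{reverse}
The statement that EVP holds for all $f$ in a given class, all $x_0$, and all $c>0$ is equivalent in \textbf{\emph{BISH}} to the principle shown in this table.
\begin{center}
\upshape
\begin{tabular}{p{7.2cm}|c|c}
class of functions&nonstrict&strict\\\hline
continuous and bounded below on a locally compact space&\textsf{LLPO}&\textsf{LPO}\\\hline
admissible&\textsf{LPO}&\textsf{LEM}
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
Example (\ref{example}) shows that the principles in the first row are necessary. For their sufficiency, let $g\equiv f+c\rho(\cdot,x_0)$, and take $K$ as in the proof of Proposition \ref{sufficient}(a), with $z=x_0$. Under \textsf{LLPO}, $g$ attains at some point $v$ its infimum on $K$, which is its infimum on $X$. Then $g(v)\leqslant g(x_0)$ is (\ref{E1}), and the triangle inequality turns $g(v)\leqslant g(x)$ into (\ref{E5}).

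Assume \textsf{LPO}, which implies \textsf{LLPO}. The set $S\equiv\{x:g(x)\leqslant f(x_0)\}$ contains $x_0$ and lies in $K$. For each real $t$, the function
\[
\varphi_t\equiv\max\{g-f(x_0),\,f-t\}
\]
attains its infimum on $K$. Either this infimum is positive, in which case $t$ is a lower bound of $f(S)$; or it is at most $0$, in which case $f(x)\leqslant t$ for some $x\in S$. Hence $\sigma\equiv\inf f(S)$ exists. Since $\inf\varphi_\sigma(K)\leqslant0$, there exists $v\in S$ with $f(v)=\sigma$. If $x\neq v$, then by \textsf{LPO} either $f(v)<f(x)+c\rho(x,v)$ or $f(x)+c\rho(x,v)\leqslant f(v)$. The latter would give $x\in S$ and $f(x)<\sigma$. So (\ref{E1}) and (\ref{E2}) hold.

For sufficiency in the second row, let $f$ be admissible and assume \textsf{LPO}. Take $(s_n)$ from Proposition \ref{thresholds}, with $E=\epi(f)$ and $p=(x_0,f(x_0))$. Either $c<s_n$ for some $n$, or $s_n\leqslant c$ for all $n$. In the first case Corollary \ref{slack} applies. In the second, suppose that $h(q)+c\,d(q,p)<h(p)$ for some $q\in E$. Then $q\below{u}p$ for some $u>c$. But $u$ is $2^{-n}$-tight at $p$ for all $n>u$, contrary to $h(q)<h(p)$. Hence $v=x_0$ satisfies (\ref{E1}) and (\ref{E5}). Under \textsf{LEM}, the strict EVP is Ekeland's classical theorem, applied to $f$ extended by $+\infty$.

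For necessity in the second row we use sets $X$ of integers, with the discrete metric taking the values $0$ and $1$. Such a space is complete. Any $f:X\rightarrow\mathbb{R}$ that has an infimum is admissible, since it is uniformly continuous and $\mu(z,c)=\min\{f(z),c+\inf f\}$. In both examples we take $x_0=1$ and $c=1$.

Given a binary sequence $(\alpha_n)_{n\geqslant2}$, let $X\equiv\{1,2,\ldots\}$, $f(1)\equiv1$, and $f(n)\equiv(1-2\alpha_n)/n$ for $n\geqslant2$. The range of $f$ is totally bounded, so $\inf f$ exists. Let $v$ satisfy (\ref{E1}) and (\ref{E5}). If $v\geqslant2$, then $f(v)\leqslant0$ by (\ref{E1}), so $\alpha_v=1$. If $v=1$, then (\ref{E5}) gives $f(n)\geqslant0$, and so $\alpha_n=0$, for all $n\geqslant2$. This proves \textsf{LPO}.

Given a statement $P$, let $X\equiv\{1,2,\ldots\}\cup\{0:P\}$. Put $f(n)\equiv1/n$ for $n\geqslant1$, and $f(0)\equiv0$ if $0\in X$. Then $\inf f=0$. Let $v$ satisfy (\ref{E1}) and (\ref{E2}). By (\ref{E1}), $v$ is $0$ or $1$. If $v=0$, then $P$ holds. If $v=1$, then $\neg P$ holds, since (\ref{E2}) at $x=0$ would read $1<1$.
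\end{proof}

Thus the exceptions in Theorem \ref{main}(iii) cannot be dropped. Our last result shows that AEP is not automatic, that the error in Theorem \ref{main}(iv) has the best possible order near the minimiser, and that finitely many exceptions do not suffice.

For the last point we use Brouwer's \textsc{weak continuity principle}: if for each binary sequence $\alpha$ there exists an integer $N$ with $A(\alpha,N)$, then for each $\alpha$ there exist $M,N$ such that $A(\alpha',N)$ for all $\alpha'$ agreeing with $\alpha$ in the first $M$ terms. By interleaving, it applies also to pairs of sequences. It holds in intuitionistic mathematics, which is a consistent extension of \textbf{BISH}, and it refutes \textsf{LLPO} (\cite[Ch.~5]{BR}, \cite[Ch.~4]{TvD}).

\begin{proposition}\label{sharp}
\begin{enumerate}
\item[\emph{(i)}] If every Lipschitz function that has an infimum on a complete metric space is admissible, then \textsf{\emph{LEM}} holds.
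\item[\emph{(ii)}] Let $\omega:(0,\infty)\rightarrow[0,\infty)$ satisfy $\omega(t)/t\rightarrow0$ as $t\rightarrow0$. If Corollary \ref{functions}\emph{(ii)} holds for linear functions on $[0,1]$ with the error term replaced by $\omega(\rho(x,v))$, then \textsf{\emph{LLPO}} holds.
\item[\emph{(iii)}] The weak continuity principle refutes the following statement: for each uniformly continuous $f:[0,1]\rightarrow\mathbb{R}$ there is a finite list $s_1,\ldots,s_k$ such that the nonstrict EVP holds for $(f,0,c)$ whenever $c>0$ and $c\neq s_i$ for each $i$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Give $X\equiv\{0,3\}\cup\{1:P\}$ the usual metric. Let $f(0)\equiv2$, and $f\equiv0$ elsewhere. Let $v$ satisfy (\ref{E1}) and (\ref{E3}), with $x_0=0$, $c=1$ and $\varepsilon=1/2$. Then (\ref{E1}) excludes $v=3$. If $v=1$, then $P$ holds; and if $v=0$, then (\ref{E3}) gives $\neg P$.

(ii) Use (\ref{example}) with $c=r=1$. If $v>0$, then $\theta\geqslant0$. If $v<1$, then (\ref{slope}) gives $\theta\leqslant\omega(t)/t$ for all sufficiently small $t>0$, so $\theta\leqslant0$.

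(iii) For a binary sequence $\alpha$, let $\alpha_n^{*}=1$ if $n$ is the first index with $\alpha_n=1$, and $\alpha_n^{*}=0$ otherwise. For binary sequences $\alpha,\beta$ define
\[
\theta_\beta\equiv\sum_{n\geqslant1}(-2)^{-n}\beta_n^{*},\qquad f_{\alpha,\beta}(x)\equiv-\sum_{n\geqslant1}\alpha_n^{*}\,(n+\theta_\beta)\min\{x,n^{-2}\}.
\]
The second series has at most one nonzero term, and its $n$th term is at most $2/n$ in absolute value. So it converges uniformly, and $f_{\alpha,\beta}$ is uniformly continuous on $[0,1]$.

Assume the statement in (iii). Then for each pair $(\alpha,\beta)$ there exists $N$ such that the nonstrict EVP holds for $(f_{\alpha,\beta},0,c)$ whenever $c>N$. By weak continuity at the pair of zero sequences, there exists $M$ such that a single $N$ serves for all pairs whose first $M$ terms vanish. Fix $n>\max\{M,N\}$, and let $\alpha$ have its only $1$ in the $n$th place. Then $f_{\alpha,\beta}$ is the function (\ref{example}) with $c=n$, $r=n^{-2}$ and $\theta=\theta_\beta$. Hence $\theta_\beta\geqslant0$ or $\theta_\beta\leqslant0$ for every $\beta$ that begins with $M$ zeros.

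Now take any binary sequence with at most one term $1$, and form $\beta$ by prefixing $2M$ zeros to it. If $\theta_\beta\geqslant0$, then all its odd terms vanish; if $\theta_\beta\leqslant0$, then all its even terms do. This is \textsf{LLPO}, which contradicts weak continuity.
\end{proof}

\end{document}
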